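# Robust network optimization under polyhedral demand uncertainty: a dichotomy for minor-closed classes and a conditionally tight approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost capacity expansion of a directed network whose $K$ requirements range over a polytope and are routed once they are known. Assuming P ≠ NP, we determine all minor-closed classes of networks on which the problem is polynomial for arbitrary polytopes. In the single-commodity case these are the classes omitting some $K_{2,t}$ and some crossed ladder. In the multicommodity case they are the classes omitting some $K_{2,t}$ and some cycle. Every other minor-closed class rules out an approximation ratio $K^{1/3-\varepsilon}$, even without existing capacity, if the randomized Exponential Time Hypothesis holds and the polytope may be described with auxiliary variables. For general networks, the hypergraph Dense versus Random conjecture rules out a ratio $K^{1/2-\varepsilon}$, even with a single source, no auxiliary variables, and $O(K)$ arcs and inequalities. Under that conjecture, the known $O(\sqrt K)$ guarantee of static routing has the optimal exponent.

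*Keywords:* Robust optimization; Network flows; Polyhedral uncertainty; Hardness of approximation; Graph minors

## 1. Introduction

Buying the cheapest arc capacities that carry a given list of requirements is a linear program. In the robust version, the capacities must carry every requirement vector in a polytope $\mathcal D\subset\mathbb R^K_+$, and the routing may depend on the vector. Minoux [16] proved this version strongly NP-hard with a single source and a knapsack-constrained polytope. He also solved a planar special case and asked for further polynomial cases. Hardness for undirected networks is due to Chekuri et al. [5].

We address two questions which NP-hardness leaves open: on which networks does arbitrary polyhedral uncertainty remain tractable, and how well can the problem be approximated elsewhere? As in [16], networks are directed, capacities are continuous, costs are linear, and routing is unrestricted.

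The polynomial cases of Atamtürk and Zhang [3], Ordóñez and Zhao [17] and Minoux [16] use special uncertainty sets, sometimes together with special networks. Here only the network is restricted.

For undirected networks, Räcke's oblivious routing [18] gives a logarithmic approximation ratio, and Al-Najjar, Ben-Ameur and Leguay [1] give a nearly matching conditional lower bound. For directed networks, the same authors [2] show that static routing achieves a ratio $O(\sqrt K)$. This is tight for static routing, which leaves room for other algorithms. The hardness factor $K^{c/\log\log K}$ in [2] is subpolynomial and concerns a model with additional flow restrictions.

Our main results are the following. Approximation statements refer to instances without existing capacity.

- **A classification (Proposition 7).** For each flow model, two families of excluded minors separate the polynomial minor-closed classes from the NP-hard ones. Under the randomized Exponential Time Hypothesis (ETH), and with auxiliary variables allowed in $\mathcal D$, every hard class rules out the ratio $K^{1/3-\varepsilon}$. For multicommodity flows this already happens on rings.
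- **The approximation exponent (Corollary 1).** Under the hypergraph Dense versus Random conjecture, the best exponent is $1/2$, for single-source as well as multicommodity flows.

Chlamtáč, Dinitz and Makarychev [6] introduced that conjecture and derived the exponent $1/4$ for Minimum $k$-Union. To reach $1/2$, we use hypergraph shadows of many orders and encode the same set function in both the network and the polytope. Our ETH reduction builds on the agreement argument of Dinur and Manurangsi [11].

Section 2 proves hardness results for feasibility testing. Section 3 transfers them to capacity expansion. Section 4 identifies the polynomial cases and completes the classification.

## 2. Feasibility testing and its gap versions

An instance consists of a directed graph $G=[V,U]$, $K$ origin–destination pairs, and a polytope $\mathcal D\subset\mathbb R_+^K$ given by linear inequalities. Auxiliary variables occur in these inequalities only where stated.

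In the *multicommodity* model, each requirement has its own flow. In the *single-commodity* model, one flow must realize the net demand $b_v$ that the requirements induce at each node $v$. The models coincide when there is a single source. By Gale's theorem [14], a single-commodity flow exists within capacities $y$ exactly when every $S\subseteq V$ has nonnegative *slack*
$$y(\delta^-(S))-b(S),\tag{1}$$
where $\delta^-(S)$ is the set of arcs entering $S$.

Let $\Phi(y)$ be the least $\lambda$ such that $\lambda y$ carries every $d\in\mathcal D$. Robust feasibility testing asks whether $\Phi(y)\le1$.

The first result uses the following special case of [6, Conjecture 1.5], with log-densities $T-1$ and $T-2$.

**Hypothesis (DvR).** For fixed integers $a>T\ge3$, no polynomial algorithm distinguishes with high probability between these two kinds of $a$-uniform hypergraphs on $\nu$ vertices:

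- *Random:* each $a$-set is an edge independently with probability $\nu^{T-a}$.
- *Dense:* some $\kappa=\lfloor\sqrt\nu\rfloor$ vertices span at least $\kappa^{T-1}/a$ edges.

**Proposition 1.** *Assume (DvR) and let $0<\varepsilon<1/2$. No polynomial algorithm distinguishes $\Phi(y)\le1$ from $\Phi(y)>4K^{1/2-\varepsilon}$. This holds for single-source instances with $K+1$ nodes, $O(K)$ arcs, directed paths of at most two arcs, and $O(K)$ inequalities.*

**Proof.** Fix an integer $T>4/\varepsilon$ and put $a=T^2$. We may assume that the hypergraph has at most $\nu^T/2$ edges, since a random one does with high probability. For a set $S$ of edges, let $\partial_iS$ be the family of $i$-sets contained in some member of $S$, and define
$$f(S)=\sum_{i=0}^{T-1}\kappa^{-i}|\partial_iS|.$$

The network has a source $s$, a sink for each edge $e$, and a sink for each set $F$ with $|F|<T$ that lies in some edge. Thus $K\le\nu^T$ for large $\nu$. The arcs $(s,F)$ and $(F,e)$, for $F\subset e$, have capacity $y_F=\kappa^{-|F|}$. Demands at the edge sinks can be routed within $\lambda y$ exactly when
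$$d(S)\le\lambda f(S)\quad\text{for every set $S$ of edges}.\tag{2}$$
The uncertainty set is
$$\mathcal D=\Big\{d\ge0:\ d_F\ge y_F^2\,d_e\ \ (F\subset e),\quad \sum_F d_F/y_F\le1\Big\}.$$

*Dense case.* Let $R$ be the set of edges spanned by the $\kappa$ vertices. Then $f(R)\le T$. Put $d_e=1/T$ on $R$, put $d_F=y_F^2/T$ when $F$ lies in an edge of $R$, and set all other demands to zero. This vector is in $\mathcal D$, so (2) gives
$$\Phi(y)\ge |R|/T^2=\Omega(\nu^{(T-1)/2}).$$

*Random case.* Fix $1\le i<T$ and a family $\mathcal F$ of at most $\nu^{i-1}$ sets of size $i$. By the Kruskal–Katona theorem, the number of $a$-sets with all their $i$-subsets in $\mathcal F$ is $O(|\mathcal F|^{a/i})=O(\nu^{a-a/i})$. Since $a/i>T+1$, the expected number of edges among them is $O(1/\nu)$. The probability of at least $\nu^i$ such edges is therefore at most $2^{-\nu^i}$.

There are only $2^{O(\nu^{i-1}\log\nu)}$ families $\mathcal F$. So with high probability, $|S|\ge\nu^i$ implies $|\partial_iS|\ge\nu^{i-1}$ for all $S$ and all $0\le i<T$, the case $i=0$ being trivial. Choosing $i$ with $\nu^i\le|S|<\nu^{i+1}$ gives
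$$\sqrt{|S|}\le\nu^{3/2}f(S)\quad\text{for all }S.\tag{3}$$

Now take $d\in\mathcal D$ and let $S_\tau=\{e:d_e>\tau\}$. Then
$$\int_0^\infty f(S_\tau)\,d\tau=\sum_Fy_F\max_{e\supset F}d_e\le\sum_Fd_F/y_F\le1.$$
Applying (3) to both $S$ and $S_\tau$, we get
$$d(S)=\int_0^\infty|S\cap S_\tau|\,d\tau\le\int_0^\infty\sqrt{|S|\,|S_\tau|}\,d\tau\le\nu^3f(S).$$
The remaining demands satisfy $d_F\le y_F$ and can use the arcs $(s,F)$. Hence $\Phi(y)\le\nu^3+1$.

The two cases differ by a factor $\Omega(\nu^{(T-7)/2})$, whereas $K^{1/2-\varepsilon}\le\nu^{(T-8)/2}$. Rescaling $y$ completes the proof. □

We turn to three simple families of networks. The first two, called *overflow networks*, depend on a parameter $k$.

- The *ring* has nodes $v_0,\dots,v_K$. The arcs of the directed cycle $v_0v_1\cdots v_Kv_0$ have capacity $k$, and the arcs $(v_j,v_{j-1})$, $1\le j\le K$, have capacity 1. Commodity $j$ goes from $v_j$ to $v_{j-1}$.
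- The *hub network* has a single source $s$, a hub $v$ and sinks $1,\dots,K$. The arcs $(s,v)$ and $(v,j)$ have capacity $k$, and the arcs $(s,j)$ have capacity 1. Its underlying graph is a minor of $K_{2,K+1}$. Similar networks give lower bounds for oblivious routing [12].

In both networks, each requirement has exactly two elementary paths: a private arc, and a detour through a common arc of capacity $k$. So $d$ is routable within $\lambda y$ exactly when $\sum_j(d_j-\lambda)^+\le\lambda k$, that is,
$$d(S)\le\lambda(k+|S|)\quad\text{for all }S\subseteq\{1,\dots,K\}.\tag{4}$$

The third family consists of the *crossed ladders* $L_t$. The graph $L_t$ has $t$ pairs of vertices, and both vertices of each pair are adjacent to both vertices of the next.

**Proposition 2.** *Robust feasibility testing is NP-hard on each family of overflow networks, and for single-source instances whose underlying graph is a subgraph of a crossed ladder.*

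**Proof.** Given a 3-CNF formula with $N$ variables, let $Z\subset[0,1]^N$ be the polytope on which the literal values in each clause sum to at least 1. We use the following observation.

(∗) *Suppose the formula is unsatisfiable. If an affine function $\sigma$ takes nonnegative integer values on $\{0,1\}^N$ and has at most one zero there, then $\sigma\ge1/3$ on $Z$.*

Indeed, $\sigma(z)$ is the expectation of $\sigma$ after rounding the coordinates of $z$ independently. Any fixed 0–1 point violates some clause, and some literal of that clause has value at least $1/3$ in $z$. The rounding therefore misses that point with probability at least $1/3$.

*Overflow networks.* Take $k=N$ and one requirement per literal, equal to twice its value in $z\in Z$. At a 0–1 point with set $R$ of true literals, the slack of (4) for $\lambda=1$ is $|S\triangle R|$.

*Crossed ladders.* Level 0 is the source, and level $i\ge1$ consists of the two literals of variable $i$. All arcs from level $i-1$ to level $i$ are present and have capacity $c_i=2\cdot3^{N-i}$.

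For a 0–1 point, regard the source as false and define a flow as follows. Arcs from false to true nodes are saturated, arcs from true to false nodes are empty, and the other arcs are half full. Since $c_{i+1}=c_i/3$, the net inflow at each literal is a nonnegative integer. It depends only on the literal's level and truth value, so it extends to an affine demand vector $d(z)$ for $z\in Z$.

A set has zero slack in (1) only if no half-full arc crosses its boundary. These arcs form two paths, one through the false nodes and one through the true nodes. Among nonempty sets avoiding the source, only the set of true literals can thus have zero slack, and it does.

In both constructions, finally add $1/6$ to the demands of both literals of the first variable. A satisfying assignment then gives an infeasible demand. If there is none, (∗) shows that every demand remains feasible. □

On overflow networks, much more is true. Randomized ETH states that no randomized algorithm solves 3-SAT on $n$ variables in time $2^{o(n)}$.

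**Proposition 3.** *Assume randomized ETH, allow auxiliary variables in $\mathcal D$, and let $0<\varepsilon<1/3$. On either family of overflow networks, no polynomial algorithm distinguishes $\Phi(y)\le1$ from $\Phi(y)>4K^{1/3-\varepsilon}$.*

The proof uses random local views and a counting argument in the manner of [11]. It also uses the delta-system method [13] and random sampling as in [4].

**Proof.** By sparsification [15] and the quasi-linear PCP theorem [10], there is a constant $c_0$ for which the following problem has no randomized algorithm with running time $2^{O(N/\ln^{c_0}N)}$. The input is a 3-CNF formula on $N$ variables, each occurring a bounded, nonzero number of times. The task is to distinguish satisfiable formulas from *far-from-satisfiable* ones, in which every assignment violates a fixed positive fraction of the clauses.

Fix an integer $J\ge2/\varepsilon$ and set
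$$\eta=1/J,\quad D=54J^2,\quad \alpha=\ln^{-c_0}N,\quad h=\lceil\alpha^{-3D}\ln N\rceil,\quad\beta=h^{-4},\quad r=2^{\lceil\sqrt N\rceil}.$$
Both $h$ and $N$ are $r^{o(1)}$. Throughout, $N$ is large.

*Views and labels.* Create $D$ classes of $r$ *views* each. A view $u$ receives a set $W_u$ containing each variable independently with probability $\alpha$. For a set $Y$ of views, write $W_Y=\bigcap_{u\in Y}W_u$. With high probability, all $|W_u|\le2\alpha N$, and the following holds.

(Q) *For any pairwise disjoint sets $Y_1,\dots,Y_h$ of at most $D$ views each, all but $\beta N$ variables and all but $\beta N$ clauses lie inside some $W_{Y_i}$.*

To see this, note that each variable or clause is missed with probability at most $(1-\alpha^{3D})^h\le1/N$. By the bounded differences inequality, a given family fails with probability $e^{-\Omega(\beta^2N)}$, and there are $e^{O(h\sqrt N)}$ families.

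Fix views with these properties. A *label* at $u$ is an assignment to $W_u$ satisfying every clause inside $W_u$. A *tuple* $A=(A_1,\dots,A_D)$ consists of one view from each class.

**Claim.** *Suppose the formula is far from satisfiable. Let $\Lambda$ be a set of $m\le r^{2-\eta}$ labels, and let $I$ be a set of $18J$ positions. There are at most $mr^{D-2+\eta}$ pairs $(A,z)$, with $z$ an assignment to $W_A$, such that for every $i\in I$ some label of $\Lambda$ at $A_i$ extends $z$.*

*Proof of the claim.* Suppose the set $\Theta$ of these pairs is larger. For each pair, fix extending labels $\ell_i$, $i\in I$. The pair is determined by $A$ and any one $\ell_i$.

*Step 1: refining $\Theta$.* After $q$ rounds we will have a set $P$ of $2q+1$ positions and distinguished positions $i_0,\dots,i_q\in I\cap P$ such that:

- on the current set $\Theta$, the *core* $C=(\ell_{i_0},\dots,\ell_{i_q})$ determines $A_p$ for every $p\in P$;
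- $|\Theta|\ge mr^{D-2+\eta}(2hD)^{-q}$.

Start with $q=0$ and $P=\{i_0\}$ for any $i_0\in I$. The first property gives $|\Theta|\le m^{q+1}r^{D-2q-1}$. Together with the second, it yields $r^{\eta-1}(2hD)^{-q}\le r^{-\eta q}$. Hence $q$ never reaches $J$.

To perform a round, draw an element uniformly from $\Theta$, and let $H$ denote entropy. We have
$$H(A\mid C)\ge\log|\Theta|-(q+1)\log m\ge(D-2q-2)\log r.$$
Thus the nonnegative quantities $\log r-H(A_p\mid C)$, for $p\notin P$, sum to at most $\log r$. As $|I\setminus P|\ge16J$, the quantity for some $i\in I\setminus P$ is at most $(\eta/16)\log r$. It is the mean of $\log(r\Pr[A_i\mid C])$, whose negative part has mean at most 1. By Markov's inequality, with probability at least $2/3$,
$$\Pr[A_i\mid C]\le r^{\eta/4-1}.\tag{5}$$

Partition $\Theta$ into fibers according to $(C,\ell_i)$. Call a fiber *rich* if it has $h$ elements whose sets of views outside $P\cup\{i\}$ are pairwise disjoint.

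Suppose at least half of $\Theta$ lies in fibers that are not rich. In each such fiber, number the members of a maximal pairwise disjoint family. There are fewer than $h$ of them, and every element of the fiber shares a view with one of them at some position $p\notin P\cup\{i\}$. At least $|\Theta|/(2hD)$ elements use the same number and the same $p$. On these elements, $(C,\ell_i)$ determines $A_p$. Keep them, append $\ell_i$ to the core, add $i,p$ to $P$, and start the next round.

The process must therefore stop with more than half of $\Theta$ in rich fibers. Call an element *good* if its fiber is rich and (5) holds. Good elements have total probability at least $1/6$.

*Step 2: agreement between cores.* A core $C$ determines a set of views $Y_C=\{A_p:p\in P\}$ and the restriction $z_C$ of $\ell_{i_0}$ to $W_{Y_C}$. For a good element, apply (Q) to the $h$ disjoint sets in its fiber. It follows that $z_C$ and $\ell_i$ disagree on at most $\beta N$ variables.

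Let $\mu(C,\ell)$ be the probability of a good element with core $C$ and $\ell_i=\ell$. Give the triple $(C,C',\ell)$ weight $\mu(C,\ell)\mu(C',\ell)$. By Cauchy–Schwarz, the total weight is at least $1/(36m)$. We bound the weight of two kinds of triples.

Call $C,C'$ *conflicting* if $z_C,z_{C'}$ disagree on more than $(2h+1)\beta N$ variables. Such cores have triples of positive weight at fewer than $h$ views. Otherwise $h$ of these views would cover all but $\beta N$ variables by (Q), with at most $2\beta N$ disagreements inside each. By (5), the triples with conflicting cores have total weight at most
$$hr^{\eta/2-2}\le hr^{-\eta/2}/m.$$

Call $C,C'$ *overlapping* if $Y_C\cap Y_{C'}\ne\emptyset$. Fixing $\ell_i$ and one view $A_p$ with $p\in P$ leaves at most $r^{D-2}$ elements. The triples with overlapping cores thus have total weight at most
$$Dr^{D-2}/|\Theta|\le r^{-\eta+o(1)}/m.$$

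Consequently, for some $\ell$, two cores drawn independently in proportion to $\mu(\cdot,\ell)$ conflict or overlap with probability less than $h^{-2}$. So there are $h$ cores, no two of which conflict or overlap.

Combine their assignments, settling disagreements arbitrarily. At most $h^2(2h+1)\beta N=o(N)$ variables are disputed. By (Q), all but $\beta N$ clauses lie in some $W_{Y_C}$, and such a clause is satisfied unless it contains a disputed variable. Only $o(N)$ clauses are violated. This contradiction proves the claim.

*The polytope.* Let $K=r^3$ and $k=r^2$. Independently for each requirement $j$, choose a uniform tuple $A^j$ and a set $Z_j$ containing each assignment to $W_{A^j}$ independently with probability $1/r$. Let $\Lambda_{ji}$ be the set of labels at $A^j_i$ whose restriction lies in $Z_j$. With one auxiliary variable $\pi_\ell$ per label, define
$$\mathcal D=\Big\{d\in[0,1]^K:\ \exists\,\pi\ge0,\ \sum_\ell\pi_\ell\le Dr,\ \ d_j\le\pi(\Lambda_{ji})\ \text{ for all } j,i\Big\}.$$
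The construction takes time $2^{O(\alpha N)}$.

*Satisfiable case.* Put $\pi_\ell=1$ on the $Dr$ restrictions of a satisfying assignment. With high probability, this permits $d_j=1$ for at least $r^2/2$ requirements. By (4), $\Phi(y)\ge1/3$.

*Far-from-satisfiable case.* Say that $\Lambda$ *covers* $j$ if it meets $\Lambda_{ji}$ for all $i$. Fix a set $\Lambda$ of $m$ labels, where $1\le m\le r^{2-\eta}$. Among $D$ covering labels, either $18J$ have the same restriction to $W_{A^j}$, or $3J$ have pairwise different restrictions.

The first event has probability at most $2^Dmr^{\eta-3}$ by the claim. The second has probability at most $m^{3J}r^{-3J}r^{-3J}\le r^{-3}$. So $\Lambda$ covers $O(mr^\eta)$ requirements in expectation. By Chernoff's bound, it covers more than $mr^{2\eta}$ with probability at most $2^{-mr^{2\eta}}$. There are $2^{O(mN)}$ sets of $m$ labels. Hence, with high probability, every set of $m\le r^{2-\eta}$ labels covers at most $mr^{2\eta}$ requirements.

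Now take a nonzero $d\in\mathcal D$ and $\tau\in[r^{2\eta-1},1]$. Sample $\lceil Dr\ln(2DK)/\tau\rceil\le r^{2-\eta}$ labels in proportion to $\pi$. With positive probability they cover every $j$ with $d_j\ge\tau$. There are therefore at most $r^{1+3\eta}/\tau$ such $j$. Integrating over $\tau$ gives, for every $S$,
$$d(S)\le r^{2\eta-1}|S|+r^{1+3\eta}\ln r\le r^{4\eta-1}(k+|S|).$$
Thus $\Phi(y)\le r^{4\eta-1}$. The two cases differ by a factor at least $r^{1-4\eta}/3>4K^{1/3-\varepsilon}$, and rescaling $y$ completes the proof. □

## 3. Approximability of robust min-cost capacity expansion

Given existing capacities $c\ge0$ and costs $\gamma>0$, the problem R-CEP-PU of [16] is
$$\min\{\gamma^\top x:\ \Phi(c+x)\le1,\ x\ge0\}.$$
Its single-source version is R-SSCEP-PU. As observed in [16], the optimum is zero exactly when $\Phi(c)\le1$, so Proposition 2 gives NP-hardness of expansion on the same networks.

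For the same reason, multiplicative approximation is only of interest under a restriction on $c$, and we take $c=0$. The next transfer is a version of the Lagrangian argument in [1,18].

**Proposition 4.** *Suppose an algorithm has ratio $\rho\ge1$ on a given network and polytope, for $c=0$ and all positive costs. Let $y>0$, and let $M$ be a positive integer with $\sum_jd_j\le My_u$ for all $d\in\mathcal D$ and $u\in U$. If $|U|\ge2$, then $q=\lceil M\log_2|U|\rceil$ calls suffice to distinguish $\Phi(y)\le1$ from $\Phi(y)>4\rho$.*

**Proof.** Start with weights $w_u=1$. In each round, obtain a solution $x$ for the costs $w_u/y_u$. Put $g_u=\min\{M,\lceil x_u/y_u\rceil\}$ and multiply $w_u$ by $1+g_u/M$.

No arc needs more capacity than the total demand, so $(g_uy_u)_{u\in U}$ is robustly feasible. If $\bar g$ is the average of $g$ over the $q$ rounds, convexity gives $\Phi(y)\le\max_u\bar g_u$.

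If $\Phi(y)\le1$, each round satisfies $\sum_uw_ug_u\le(\rho+1)\sum_uw_u$. Since $1+\xi\ge2^\xi$ on $[0,1]$, the final weights satisfy
$$2^{q\bar g_u/M}\le w_u\le|U|\,e^{q(\rho+1)/M}.$$
Hence $\bar g_u\le1+(\rho+1)\log_2e\le4\rho$. Testing whether $\max_u\bar g_u\le4\rho$ separates the two cases. □

In Propositions 1 and 3, $M$ can be taken polynomial in $\nu$ and $r$ respectively. Together with the upper bound of [2], we obtain:

**Corollary 1.** *Assume (DvR). For $c=0$, R-SSCEP-PU and multicommodity R-CEP-PU have polynomial algorithms with ratio $O(\sqrt K)$, and none with ratio $K^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$. The lower bound holds on the instances of Proposition 1.*

**Corollary 2.** *Assume randomized ETH and allow auxiliary variables in $\mathcal D$. For $c=0$ and fixed $\varepsilon>0$, no polynomial algorithm has ratio $K^{1/3-\varepsilon}$ for multicommodity R-CEP-PU on rings, or for R-SSCEP-PU on hub networks.*

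The single-commodity model with several sources is harder still, because different requirements can cancel each other.

**Proposition 5.** *Unless P = NP, single-commodity R-CEP-PU with $c=0$ has no polynomial algorithm with ratio $2^K$. This holds when the underlying graph is a minor of a crossed ladder, and also when it is a minor of some $K_{2,t}$.*

**Proof.** Take the formula and the polytope $Z$ from Proposition 2. Create nodes $a_0,\dots,a_N$ and $a'_0,\dots,a'_N$, and a node for each literal. Both literals of variable $i$ receive arcs from $a_{i-1},a_i$ and send arcs to $a'_{i-1},a'_i$.

These $8N$ arcs have cost 1, and each has a requirement between its ends. The requirement equals the literal's value in $z\in Z$ if the arc enters the literal, and one minus that value if the arc leaves it. Add a special arc $(a'_0,a_0)$ of cost $\Gamma$, with requirement $1/3$.

The underlying graph is a minor of $L_{2N+2}$. Identifying all $a_i$ and identifying all $a'_i$ gives a minor of $K_{2,2N+1}$, and the following argument applies to both networks.

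For a 0–1 point $z$, let $S_z$ consist of the nodes $a_i$ and the true literals. Its net demand is $1/3$, and only the special arc enters it. A satisfiable formula therefore forces cost at least $\Gamma/3$.

Suppose the formula is unsatisfiable. Give the ordinary arcs capacity 2 and the special arc capacity 0, and ignore the special requirement at first. At a 0–1 point, routing each requirement on its own arc leaves every ordinary arc empty or half full. The half-full arcs connect $S_z$ and also connect its complement. So a set containing $a_0$ but not $a'_0$ has zero slack only if it is $S_z$.

By (∗), all sets containing $a_0$ but not $a'_0$ have slack at least $1/3$ throughout $Z$. They are the only sets whose slack the special requirement reduces. The optimum is thus at most $16N$, and any $\Gamma>48N\,2^K$ proves the result. □

## 4. The polynomial special cases

We now show that the hard families above are the only obstructions. A *bond* of a connected undirected graph is a partition $(A,B)$ of its vertices into two nonempty sets that both induce connected subgraphs. The main step is to count bonds. Ding [8] treated the corresponding question for cycles, and strips with crossing chords appear in his description of graphs without large $K_{2,t}$ minors [9].

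**Proposition 6.** *For every $t\ge3$, a connected graph on $n$ vertices with neither a $K_{2,t}$ minor nor an $L_t$ minor has $n^{O_t(1)}$ bonds.*

**Proof.** We first show that, for some constant $g=g(t)$:

(∗∗) *If $(A,B)$ and $(A',B')$ are bonds with $A\cap A'$ and $B\cap B'$ nonempty, then $A\cap B'$ and $B\cap A'$ each induce at most $g$ components.*

If $B\cap A'$ is empty, every component of $A\cap B'$ is adjacent to both of the disjoint connected sets $A'$ and $B$. There are then fewer than $t$ components. The case $A\cap B'=\emptyset$ is symmetric.

Otherwise, contract each component of each of the sets $A\cap A'$, $A\cap B'$, $B\cap B'$ and $B\cap A'$. This gives four nonempty independent sets $V_1,\dots,V_4$, indexed modulo 4, such that each $V_i\cup V_{i+1}$ is connected. Let $T_i$ be a spanning tree of $V_i\cup V_{i+1}$.

Every vertex of $T_i$ has a neighbor in $T_{i+2}$. Hence $T_i$ has fewer than $t$ leaves, since otherwise its leaves, its remaining vertices and $T_{i+2}$ would give a $K_{2,t}$ minor.

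Suppose that some class, say $V_4$, is large. Here *large* means tending to infinity with $|V_4|$ for fixed $t$. We use the following selection rule twice.

*From a large family of nontrivial paths in $T_i$ that use each edge fewer than $t$ times, one can select a large family of vertex-disjoint paths lying on a single path of $T_i$.*

Indeed, fewer than $3t$ edges of $T_i$ meet vertices of degree at least 3. Discard the paths using these edges. The others are intervals of $O(t)$ paths of $T_i$, and each vertex lies in fewer than $2t$ of them. The intervals on one such path can therefore be colored with $2t$ colors so that each color class is vertex-disjoint.

All but fewer than $t$ vertices $v\in V_4$ have two neighbors in $V_1$, because $T_4$ has fewer than $t$ leaves. Let $P_v$ be the path of $T_1$ joining two such neighbors. An edge lying on $t$ of these paths would split $T_1$ into two connected sets with $t$ common neighbors, giving a $K_{2,t}$ minor. So the selection rule applies, and we keep a large family of disjoint paths $P_v$ on a path $P$ of $T_1$.

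Each selected $P_v$ has an inner vertex in $V_2$, and that vertex has a neighbor $v'\in V_3$. Let $Q_v$ be the path of $T_3$ from $v$ to $v'$. If an edge lay on $t$ of the paths $Q_v$, its two sides and the corresponding disjoint paths $P_v$ would again give a $K_{2,t}$ minor. So we may keep a large family of disjoint paths $Q_v$ on a path $Q$ of $T_3$.

By the Erdős–Szekeres theorem, $t$ of the remaining indices occur in the same order on $P$ and $Q$, for suitable orientations. For each of them, $v$ is adjacent to both ends of $P_v$ and $v'$ is adjacent to an inner vertex. Whichever of $v,v'$ comes first on $Q$, two of these three edges cross: their ends occur in opposite orders on $P$ and $Q$. Contracting $P$ and $Q$ between these $t$ successive crossings gives an $L_t$ minor. This contradiction proves (∗∗).

Now let $Y$ be a *shattered* vertex set, meaning that every subset of $Y$ equals $A\cap Y$ for some bond $(A,B)$. We bound $|Y|$, and may assume $|Y|\ge2$.

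Since $K_{2,t}$ is planar, the graph has a tree decomposition with bags of size at most $w=w(t)$ [19]. Root the decomposition. Repeatedly take a lowest bag whose subtree contains more than $2w$ remaining vertices of $Y$, add the bag to a set $X$, and remove the vertices of the subtree. At the end $|X|\le|Y|/2$, and each component of the graph minus $X$ has at most $2w$ vertices of $Y$.

Fix distinct $y_0,y_1\in Y$. There are $2^{|Y|-2}$ bonds with $y_0\in A$, $y_1\in B$ and different restrictions to $Y$. At least $2^{|Y|/2-2}$ of them agree on $X$. By (∗∗), any two of these differ within at most $2g$ components of the graph minus $X$, hence on at most $4gw$ vertices of $Y$. Therefore
$$2^{|Y|/2-2}\le(|Y|+1)^{4gw}.$$
This bounds $|Y|$ in terms of $t$, and the Sauer–Shelah lemma gives the result. □

**Proposition 7.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider R-CEP-PU on directed networks whose underlying graph belongs to $\mathcal G$.*

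1. *Single-commodity flows. If $\mathcal G$ omits some $K_{2,t}$ and some crossed ladder, the problem is polynomial. Otherwise it is NP-hard, even with a single source. In that case, with several sources and $c=0$, it has no polynomial algorithm with ratio $2^K$ unless P = NP.*
2. *Multicommodity flows. If $\mathcal G$ omits some $K_{2,t}$ and some cycle, the problem is polynomial. Otherwise it is NP-hard. In that case, under randomized ETH and with auxiliary variables allowed, it has no polynomial algorithm with ratio $K^{1/3-\varepsilon}$ for any fixed $\varepsilon>0$, even for $c=0$.*

*The polynomial algorithms allow arbitrary $c$ and auxiliary variables in $\mathcal D$.*

**Proof.** The negative statements follow from Proposition 2, Proposition 5 and Corollary 2. For the positive statements we may assume that the underlying graph is connected.

*Single-commodity flows.* It suffices to impose (1) on the sides of bonds [21]. Indeed, the slack of $S$ is the sum of the slacks of its components. If $S$ is connected, its slack is the sum of the slacks of $V\setminus C$ over the components $C$ of $V\setminus S$, and each $(V\setminus C,C)$ is a bond.

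By Proposition 6 there are polynomially many bonds, and they can be listed in polynomial time [20]. For each side $S$ of a bond, one linear program computes the maximum of $b(S)$ over $\mathcal D$. Requiring $(c+x)(\delta^-(S))$ to be at least this maximum gives an exact linear program of polynomial size.

*Multicommodity flows.* Every sufficiently large 2-connected graph contains a long cycle or a subdivision of a large $K_{2,t}$ [7, Section 9.4]. Hence the blocks of graphs in $\mathcal G$ have boundedly many vertices.

All elementary paths of a commodity traverse the same blocks, entering and leaving each at the same vertices. Feasibility thus decomposes over the blocks. Within a block, merge parallel arcs and add up the requirements with the same entry and exit.

The feasible pairs of capacity and requirement vectors then form a polyhedral cone that depends only on a directed graph of bounded size. This cone has a fixed finite list of defining inequalities. Replacing the requirement term of each inequality by its worst case over $\mathcal D$ again gives an exact linear program of polynomial size. □

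For example, $L_3=K_{2,4}$. The single-commodity problem is therefore polynomial, for every polytope, on networks without a $K_{2,4}$ minor. These include all outerplanar networks and, in particular, the rings on which the multicommodity problem is hard to approximate.

## 5. Conclusion

For arbitrary polytopes and minor-closed classes of directed networks, Proposition 7 settles the question of polynomial special cases raised in [16], assuming P ≠ NP. In every tractable class, polynomially many cut or metric inequalities suffice. Further exact polynomial algorithms must exploit the uncertainty set, the costs or capacities, or a network property not preserved by minors.

For general networks, Corollary 1 identifies the approximation exponent as $1/2$. It rests on an average-case conjecture, and we do not know how to derive it from ETH or from P ≠ NP. We also leave open the exact exponent on rings, and the single-source approximability of classes that contain all crossed ladders but omit some $K_{2,t}$.
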